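# Expected Utility Is Worst-Case Optimal Among Local Rules in Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimality principle fails for rank dependent utility (RDU), and rolling back a decision tree with RDU may return a stochastically dominated strategy. We ask what should be rolled back instead. Call a rule *local* if its choice at a node depends only on the subtree below that node and on the probability of the chance events leading to it. Such a rule may randomize and may use unlimited computation.

We prove that, on a finite ordered set of consequences, every local rule is matched by expected utility. There is one utility function whose rolling back has no larger worst-case loss over all finite trees, simultaneously for every continuous loss compatible with stochastic dominance. The theorem fails if one coin toss can be remembered, or if the depth is bounded.

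For RDU with nonnegative utilities and a continuous weighting function φ, the best fraction of the optimum that local rules can guarantee over all finite sets of consequences is exactly inf(φ(p)/p) / sup(φ(p)/p). Ordinary expected utility attains it. Rolling back RDU itself guarantees no positive fraction when φ is strictly increasing and not concave.

## Introduction

Planning under uncertainty is tractable largely because a decision can be taken by looking only at what lies ahead. For expected utility (EU), this costs nothing: rolling back a decision tree gives an optimal strategy. The situation is different for the rank dependent utility of Quiggin (1993), in which probabilities are weighted by a function φ.

**Example 1** Let $\varphi(p)=2p-3p^2+2p^3$, an inverse S-shaped function. With probability 0.9 an agent receives utility 0. Otherwise she chooses between a sure utility 0.85 and a gamble that gives 1 with probability 0.9 and 0 otherwise. At the decision node RDU selects the sure option, since $\varphi(0.9)=0.828$. Seen from the root this is a mistake, because $0.85\,\varphi(0.1)\approx0.146$ while $\varphi(0.09)\approx0.157$. Rolling back with EU selects the gamble, and so serves this agent better than her own criterion does.

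Jeantet and Spanjaard (2008) exhibit a tree in which rolling back with RDU returns a stochastically dominated strategy. They therefore adopt resolute choice (McClennen 1990), prove that optimizing from the root is NP-hard, and design a branch and bound algorithm. Its initial solution comes from rolling back EU, and its upper bound from rolling back a lottery that dominates all strategies. They close by suggesting random choices at the decision nodes.

Their paper thus contains the ingredients of many ways to decide from the current subtree alone. One can roll back RDU or EU, follow the best upper bound, solve each subtree afresh, or randomize between these. *Which such rule loses the least, when the loss is measured from the root by the agent's true criterion?*

We show that, in the worst case, the answer is expected utility for a suitable utility function. This holds on every finite ordered set of consequences and for every continuous criterion compatible with stochastic dominance. More precisely, every local rule can be led, up to an arbitrarily small error, into *all* the mistakes of some EU maximizer. For the function φ of Example 1 and nonnegative utilities, our results give the following picture:

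- rolling back RDU can yield an arbitrarily small fraction of the optimal RDU;
- rolling back EU always yields at least 7/16 of it;
- no local rule guarantees more than 7/16 on all trees.

The closest earlier results concern behavior that is exactly consistent or exactly optimal. Hammond (1988) derives ordering and independence from consequentialism; see also Seidenfeld (1988), Machina (1989), and Karni and Schmeidler (1991). Marthe, Garivier, and Vernade (2023) determine which continuous criteria dynamic programming optimizes exactly in Markov decision processes. Such results explain why a non-EU agent loses something by deciding locally, but they do not compare rules that all lose something.

On the quantitative side, Iancu, Petrik, and Subramanian (2015) approximate the values of a coherent risk measure by those of a nested one on a fixed scenario tree. Chambers and Echenique (2026) show that a preference that almost satisfies independence has a representation near EU, within a bound that depends on the number of consequences. Our comparison loses no constant factor, and the rule need not come from a preference or be close to consistent. To our knowledge, it is new.

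We first fix the notation and define local rules. We then prove the main theorem and derive the exact guarantees for RDU. Finally, we show that the assumptions on memory and depth are needed.

## Lotteries and Decision Criteria

Let $X=\{x_0<x_1<\dots<x_m\}$ be a set of utilities, with $m\ge1$. We identify a lottery $L$ on $X$ with its decumulative vector, so that $L_j$ is the probability of receiving at least $x_j$. The lotteries form the simplex
$$\mathcal L=\{L\in\mathbb R^m: 1\ge L_1\ge\dots\ge L_m\ge0\}.$$
Its vertices are the sure lotteries $\delta^0,\dots,\delta^m$, with $\delta^0=\mathbf 0$ and $\delta^m=\mathbf 1$. Mixtures are convex combinations, and stochastic dominance is the coordinatewise order.

A *weighting function* is a continuous nondecreasing map $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=0$ and $\varphi(1)=1$. An *index* is a nondecreasing, nonconstant map $v:X\to\mathbb R$. We write
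$$RDU(L)=x_0+\sum_{j=1}^m(x_j-x_{j-1})\,\varphi(L_j),\qquad EU_v(L)=v(x_0)+\sum_{j=1}^m\big(v(x_j)-v(x_{j-1})\big)L_j .$$
Ordinary expected utility, denoted $EU$, corresponds to $v(x)=x$.

A *loss* is a continuous function $\ell:\mathcal L\times\mathcal L\to\mathbb R$ that is nonincreasing in its second argument. The number $\ell(H,L)$ measures the harm of obtaining $L$ when $H$ was available. The main example is the regret $V(H)-V(L)$, where $V$ is any continuous criterion compatible with stochastic dominance.

## Local Rules

A decision tree is finite and consists of decision nodes, chance nodes with positive branch probabilities, and leaves labelled in $X$. Children are ordered, and nodes carry no other labels. A lottery is *available* in a tree if some pure strategy induces it. The *weight* of a node is the product of the chance probabilities on the path leading to it.

A *local rule* $\rho$ takes a tree $T$ rooted at a decision node and a weight $\alpha\in(0,1]$. It returns a probability distribution $\rho(T,\alpha)$ on the children of the root. We assume neither continuity nor computability.

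Let $T_i$ be the subtrees below the root of $T$. The lottery obtained by the rule is
$$L^\rho(T,\alpha)=\begin{cases}\delta^j&\text{at a leaf labelled }x_j,\\ \sum_i p_i\,L^\rho(T_i,\alpha p_i)&\text{at a chance node with probabilities }p_i,\\ \sum_i\rho_i(T,\alpha)\,L^\rho(T_i,\alpha)&\text{at a decision node.}\end{cases}$$
The loss of $\rho$ in $T$ is the maximum of $\ell(H,L^\rho(T,1))$ over the lotteries $H$ available in $T$. Its *worst-case loss* $W_\ell(\rho)$ is the supremum of this quantity over all trees.

**Example 2** *Rolling back* a criterion selects, at each decision node, a child whose already determined lottery is best for that criterion. With ties broken by the order of the children, this is a local rule. We denote it by $\rho_v$ when the criterion is $EU_v$. The following rules are also local:

- play the first move of an RDU-optimal strategy of the current subtree, and replan at the next decision;
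- do the same after updating φ according to the weight, for instance to $\varphi(\alpha p)/\varphi(\alpha)$;
- move to the child with the best Jeantet–Spanjaard upper bound;
- draw one of these rules afresh at each node.

Resolute choice is in general not local, since it takes into account the contents of branches that did not occur.

## Optimality of Expected Utility

Fix a local rule $\rho$. A tree $T$ is an *$(\alpha,\varepsilon)$-witness* for a pair of lotteries $(H,L)$ if some lottery within $\varepsilon$ of $H$ in the maximum norm is available in $T$, while
$$L^\rho(T,\alpha)\le L+\varepsilon\mathbf 1 .$$
The pair is *forced* if it has an $(\alpha,\varepsilon)$-witness for all $\alpha\in(0,1]$ and $\varepsilon>0$. Informally, the rule can be made to forgo $H$ and to end up with nothing better than $L$.

**Theorem 1** *For every local rule on $X$ there is an index $v$ such that every pair $(H,L)$ with $EU_v(H)\le EU_v(L)$ is forced.*

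The proof uses the following published result.

**Least concave representation (Debreu 1976).** *Suppose that a complete preorder on a convex set $C\subseteq\mathbb R^m$ is represented by a continuous concave function. Then it has a continuous concave representation $U$ such that every continuous concave representation equals $f\circ U$ for some concave function $f$ on the interval $U(C)$.*

We also need a lemma to deal with randomization. It is similar in spirit to results that recover a preference from its demand (Mas-Colell 1977).

**Lemma 1** *Let $A,B:\mathcal L\to\mathbb R$ be continuous, concave and nondecreasing. Suppose that for all $Y,Z\in\mathcal L$, the segment $[Y,Z]$ contains a point $R$ with $A(R)\ge A(Y)$ and $B(R)\ge B(Z)$. Then $A(Y)>A(Z)$ implies $B(Y)\ge B(Z)$.*

**Proof.** Let $\Omega$ be the set of interior points $P$ of $\mathcal L$ with $A(P)<A(\mathbf 1)$. Every supergradient $g$ of $A$ at $P\in\Omega$ satisfies
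$$g\ge\mathbf 0,\qquad g\cdot\mathbf 1\ \ge\ g\cdot(\mathbf 1-P)\ \ge\ A(\mathbf 1)-A(P)>0. \tag{1}$$

*The gradients are parallel.* Suppose that $A$ and $B$ are both differentiable at $P\in\Omega$. By (1), $\nabla A(P)\neq0$. If $\nabla B(P)$ is not a multiple of $\nabla A(P)$, there is a direction $d$ with $\nabla A(P)\cdot d>0>\nabla B(P)\cdot d$. Take $Z=P$ and $Y=P+\varepsilon d$ with $\varepsilon>0$ small. Then $Z$ is the only point of the segment at which $B\ge B(Z)$, and $A(Z)<A(Y)$. This contradicts the hypothesis.

*Near each point of $\Omega$, $B$ is a function of $A$.* Write $P=s+t\mathbf 1$ with $s\perp\mathbf 1$, and take a small product neighborhood of the given point. On it, $A$ and $B$ are Lipschitz, by concavity. By (1), $A$ increases in $t$ at a rate bounded away from zero. Hence $\Phi(P)=(s,A(P))$ is bi-Lipschitz, and its image contains an open box around the image of the given point.

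By Rademacher's theorem, and because $\Phi$ preserves null sets, almost every point of the box is the image of a point where both $A$ and $B$ are differentiable. There $D\Phi$ is invertible and the gradients are parallel, so the derivative of $B\circ\Phi^{-1}$ with respect to $s$ vanishes. Since $B\circ\Phi^{-1}$ is Lipschitz, it is independent of $s$ on the box.

*From local to global.* Suppose that $A(Y)>A(Z)$ and $B(Y)<B(Z)$. By continuity we may take $Y$ and $Z$ interior. Put $c=A(Z)$, so that $c<A(\mathbf 1)$.

If $P$ is interior, then so is $\lambda P$ for $0<\lambda\le1$. By (1), the map $\lambda\mapsto A(\lambda P)$ is strictly increasing as long as its value is below $A(\mathbf 1)$. In particular, $A(\mathbf 0)<c$.

For $\tau\in[0,1]$ let $P^\tau=(1-\tau)Z+\tau Y$. Concavity gives $A(P^\tau)\ge c$. There is therefore a unique $\lambda(\tau)\in(0,1]$ with $A(\lambda(\tau)P^\tau)=c$. The function $\lambda$ has a closed graph in $[0,1]^2$, so it is continuous, and $\lambda(0)=1$.

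The path $\tau\mapsto\lambda(\tau)P^\tau$ lies in $\Omega$, and $A$ is constant along it. By the previous step, $B$ is locally constant along it, and hence constant. Thus $B(Z)=B(\lambda(1)Y)\le B(Y)$, a contradiction. ∎

**Proof of Theorem 1.** Let $S$ be the set of forced pairs, and let $K(L)=\{H:(H,L)\in S\}$. We establish three properties and then construct the index.

(i) $S$ is compact and convex. Moreover $L\in K(L)$, and $L\le L'$ implies $K(L)\subseteq K(L')$.

(ii) If $H\in K(L)$ and $H'\in K(L')$, then some $R\in[L,L']$ has both $H$ and $H'$ in $K(R)$.

(iii) The sets $K(L)$ are totally ordered by inclusion.

*Proof of (i).* Closedness of $S$ and monotonicity of $K$ follow directly from the definition. A single chance node with lottery $L$ is a witness for $(L,L)$.

For convexity, take two forced pairs and $\lambda\in(0,1)$. Choose a $(\lambda\alpha,\varepsilon)$-witness for the first pair and a $((1-\lambda)\alpha,\varepsilon)$-witness for the second. Place them below a chance node with probabilities $\lambda$ and $1-\lambda$. The result is an $(\alpha,\varepsilon)$-witness for the convex combination of the pairs.

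*Proof of (ii).* For each $n$, let $D_n$ be a decision node whose two subtrees are $(1/n,1/n)$-witnesses for $(H,L)$ and $(H',L')$. Let $\pi_n$ be the probability that $\rho(D_n,1/n)$ gives to the first subtree. Pass to a subsequence along which $\pi_n\to\pi$, and put $R=\pi L+(1-\pi)L'$. Then
$$L^\rho(D_n,1/n)\le R+\big(1/n+|\pi_n-\pi|\big)\mathbf 1 .$$
Lotteries within $1/n$ of each of $H$ and $H'$ are available in $D_n$.

Now fix $\alpha$. For $n\ge1/\alpha$, build a chance node with $\lfloor\alpha n\rfloor$ copies of $D_n$, each of probability $1/(\alpha n)$. Send the remaining probability, if any, to a leaf $x_0$. When this node has weight $\alpha$, each copy has weight $1/n$. The rule therefore obtains $\theta_nL^\rho(D_n,1/n)$, where $\theta_n=\lfloor\alpha n\rfloor/(\alpha n)\to1$.

Playing the same pure strategy in every copy gives $\theta_n$ times any lottery available in $D_n$. For large $n$ in the subsequence, this tree is thus an $(\alpha,\varepsilon)$-witness for both $(H,R)$ and $(H',R)$.

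*Proof of (iii).* For $a\in\mathbb R^m$ define
$$F_a(L)=\max_{H\in K(L)}a\cdot H .$$
By (i), $F_a$ is concave, nondecreasing and upper semicontinuous. A finite concave function on a polytope is lower semicontinuous (Rockafellar 1970, Theorem 10.2), so $F_a$ is continuous.

Apply (ii) to a maximizer for $F_a(Y)$ and a maximizer for $F_b(Z)$. This shows that every pair $(F_a,F_b)$ satisfies the hypothesis of Lemma 1.

If $K(Y)\not\subseteq K(Z)$, separation gives a vector $a$ with $F_a(Y)>F_a(Z)$. By the lemma, $F_b(Y)\ge F_b(Z)$ for every $b$. Hence $K(Z)\subseteq K(Y)$.

*Construction of the index.* By (iii), the relation $K(Y)\supseteq K(Z)$ is a complete preorder on $\mathcal L$. It is represented by the continuous concave function $L\mapsto\int_{[-1,1]^m}F_a(L)\,da$, since a strict inclusion gives a strict inequality on an open set of vectors $a$. Let $U$ be a least concave representation.

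For each $a$ we can write $F_a=f_a\circ U$ with $f_a$ nondecreasing. For every $\varepsilon>0$, the function $F_a+\varepsilon U$ is another continuous concave representation of the preorder. By Debreu's theorem, $t\mapsto f_a(t)+\varepsilon t$ is concave. Letting $\varepsilon\to0$ shows that $f_a$ is concave.

Set $v(x_j)=U(\delta^j)$. This function is nondecreasing by (i), and concavity of $U$ gives $EU_v(L)\le U(L)$ for all $L$. Let $H=\sum_jh_j\delta^j$, where $h_j$ is the probability of $x_j$, and suppose that $EU_v(H)\le EU_v(L)$. Since $\delta^j\in K(\delta^j)$, we have for every $a$
$$a\cdot H\le\sum_jh_jf_a(v(x_j))\le f_a(EU_v(H))\le f_a(EU_v(L))\le f_a(U(L))=F_a(L).$$
Hence $H\in K(L)$. If $v$ happens to be constant, this argument shows that all pairs are forced, and any index will do. ∎

We now turn the theorem into a comparison of rules. For a loss $\ell$ and an index $v$, put
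$$\Lambda_\ell(v)=\max\{\ell(H,L):EU_v(H)\le EU_v(L)\}.$$

**Corollary 1** *For every local rule $\rho$ there is an index $v$ such that $W_\ell(\rho_v)\le\Lambda_\ell(v)\le W_\ell(\rho)$ for all losses $\ell$ simultaneously. For each loss,*
$$\min_{\rho\text{ local}}W_\ell(\rho)=\min_v\Lambda_\ell(v),$$
*and both minima are attained.*

**Proof.** The rule $\rho_v$ maximizes $EU_v$ in every tree, so the first inequality holds for every index. For the index of Theorem 1, the second inequality follows from the $(1,\varepsilon)$-witnesses, because $\ell$ is continuous and nonincreasing in $L$.

It remains to show that $\Lambda_\ell$ attains its minimum. The indices normalized by $v(x_0)=0$ and $v(x_m)=1$ form a compact set. Replacing $(H,L)$ by $((1-\varepsilon)H,(1-\varepsilon)L+\varepsilon\mathbf 1)$ makes the constraint strict. Thus $\Lambda_\ell(v)$ is also the supremum of $\ell$ over the pairs with $EU_v(H)<EU_v(L)$, and so it is lower semicontinuous in $v$. ∎

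The value $\Lambda^*_\ell=\min_v\Lambda_\ell(v)$ is defined without reference to trees. It remains the minimax loss if mixed strategies are admitted as benchmarks, because $\rho_v$ maximizes $EU_v$ among these too.

The bad trees can moreover be chosen before the rule.

**Corollary 2** *For every loss $\ell$ and every $\varepsilon>0$, there is a finite family of trees such that every local rule has loss greater than $\Lambda^*_\ell-\varepsilon$ in one of them.*

**Proof.** The local rules form a product of simplices, which is compact. The loss in a given tree depends continuously on finitely many coordinates. So the rules whose loss in that tree exceeds $\Lambda^*_\ell-\varepsilon$ form an open set. These sets cover the product by Corollary 1, and we take a finite subcover. ∎

Merging the identical subtrees of this family gives a finite acyclic Markov decision process with terminal utilities. Each of its randomized Markov policies is the restriction of a local rule. From some starting state, that policy therefore loses more than $\Lambda^*_\ell-\varepsilon$ against a history-dependent policy. Backward induction with an optimal index loses at most $\Lambda^*_\ell$ from every state.

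## Guarantees for Rank Dependent Utility

From now on $x_0=0$. The *guarantee* of a rule on $X$ is the largest $c\in[0,1]$ such that $RDU(L^\rho(T,1))\ge c\,RDU(H)$ for every tree $T$ and every available $H$. Let $c(\varphi,X)$ be the supremum of the guarantees of local rules.

Apply Corollary 1 to the loss $c\,RDU(H)-RDU(L)$. If some local rule has guarantee at least $c$, we obtain an index $v$, which we normalize by $v(0)=0$, such that
$$EU_v(H)\le EU_v(L)\ \Longrightarrow\ RDU(L)\ge c\,RDU(H). \tag{2}$$

We start with power functions, the family used in the experiments of Jeantet and Spanjaard.

**Proposition 1** *Let $\varphi(p)=p^\gamma$ with $\gamma>0$. On every $X$, rolling back $EU_v$ with $v(x)=x^{1/\gamma}$ has guarantee at least $m^{-|1-\gamma|}$. For $X_\theta=\{0,\theta,\theta^2,\dots,\theta^m\}$, we have $c(\varphi,X_\theta)\to m^{-|1-\gamma|}$ as $\theta\to\infty$.*

**Proof.** The first claim is a standard comparison of Lorentz and Lebesgue norms. Let $p_j$ be the probability of $x_j$ under $L$, and put $N(L)=(\sum_jp_jx_j^{1/\gamma})^\gamma$ and $L_{m+1}=0$. A random utility $\xi$ with law $L$ satisfies $\xi=\sum_j(x_j-x_{j-1})1_{\{\xi\ge x_j\}}$.

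For $\gamma\le1$, Minkowski's inequality, subadditivity of $p^\gamma$ and concavity give, in turn,
$$N(L)\le RDU(L)=\sum_{j=1}^mx_j\big(L_j^\gamma-L_{j+1}^\gamma\big)\le\sum_{j=1}^mx_jp_j^\gamma\le m^{1-\gamma}N(L).$$
For $\gamma\ge1$ all three inequalities are reversed. Since $\rho_v$ maximizes $N$, the first claim follows.

On $X_\theta$ with $\theta>1$, let $Q^j$ give $x_j$ with probability $x_j^{-1/\gamma}$ and $0$ otherwise. Then $RDU(Q^j)=1$. The average $M=\frac1m\sum_{j=1}^mQ^j$ satisfies
$$RDU(M)=m^{-\gamma}\sum_{j=1}^m\Big(1-\frac{x_{j-1}}{x_j}\Big)\Big(\sum_{i=j}^m\theta^{-(i-j)/\gamma}\Big)^\gamma\ \longrightarrow\ m^{1-\gamma}.$$
For any index $v$, there are $i$ and $j$ with $EU_v(Q^i)\le EU_v(M)\le EU_v(Q^j)$. Hence (2) implies $c\le\min\{RDU(M),1/RDU(M)\}$, which proves the second claim. ∎

For an arbitrary weighting function, define
$$\kappa(\varphi)=\frac{\inf_{0<p\le1}\varphi(p)/p}{\sup_{0<p\le1}\varphi(p)/p},$$
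with $\kappa(\varphi)=0$ when the supremum is infinite.

**Theorem 2** *For every continuous weighting function, $\inf_Xc(\varphi,X)=\kappa(\varphi)$, where $X$ ranges over the finite sets of nonnegative utilities containing $0$. Rolling back ordinary EU has guarantee at least $\kappa(\varphi)$ on every such $X$.*

**Proof.** For $L\neq\mathbf 0$, the ratio $RDU(L)/EU(L)$ lies between the infimum and the supremum of $\varphi(p)/p$. This proves the second claim.

For the converse, let $0<c<\inf_Xc(\varphi,X)$. We show that $c\le\kappa(\varphi)$.

*A single index.* Each $X$ has an index $v_X$ that satisfies (2). We have $v_X(x)>0$ for $x>0$, as is seen by comparing the sure lotteries $x$ and $0$. Let $H$ give $x$ with probability $p$ and let $L$ give $y$ with probability $q$, both giving $0$ otherwise. By (2), for positive $x,y\in X$ and $p,q\in(0,1]$,
$$\varphi(q)\,y<c\,\varphi(p)\,x\ \Longrightarrow\ q\,v_X(y)\le p\,v_X(x). \tag{3}$$

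Restrict attention to sets containing 1, and normalize $v_X(1)=1$. Compare $y$ with 1 in both directions in (3), taking $p=1$ and $q$ small. By continuity of φ at 0, this confines $v_X(y)$ to a compact subinterval of $(0,\infty)$ that does not depend on $X$.

Monotonicity and (3) are closed conditions, each involving two values of the index. By compactness of the product of these intervals, there is a single nondecreasing $v:(0,\infty)\to(0,\infty)$ that satisfies (3) for all $x,y>0$.

*A power index.* Put $w(t)=\ln v(e^t)$. Applying (3) with $y=ex$, $p=1$ and $q$ small shows that $w(t+1)-w(t)$ is bounded. Choose integers $n\to\infty$ along which $w(n)/n$ converges, say to $\beta\ge0$. For every real $s$, along this sequence,
$$\frac1n\int_0^n\big(w(t+s)-w(t)\big)\,dt=\frac1n\Big(\int_n^{n+s}w-\int_0^sw\Big)\longrightarrow\beta s .$$
The premise of (3) is unchanged when $x$ and $y$ are multiplied by the same positive factor. When it holds, we thus have $w(t+s)-w(t)\le\ln(p/q)$ for all $t$, where $s=\ln(y/x)$. Averaging over $t$ gives
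$$\varphi(q)\,y<c\,\varphi(p)\,x\ \Longrightarrow\ q\,y^\beta\le p\,x^\beta. \tag{4}$$

*The exponent is 1.* Choose $p<1$ with $\varphi(p)>0$, and take $q=y=1$ and $x$ large. Then (4) shows that $\beta>0$. Put $\gamma=1/\beta$.

For $x=p^{-\gamma}$ and $y>q^{-\gamma}$ the conclusion of (4) is false, so its premise is false. Letting $y$ decrease to $q^{-\gamma}$ yields
$$\frac{\varphi(q)}{q^\gamma}\ \ge\ c\,\frac{\varphi(p)}{p^\gamma}\qquad\text{for all }p,q\in(0,1]. \tag{5}$$
So $\varphi(p)/p^\gamma$ lies between two positive constants, the smaller being at least $c$ times the larger. A rule with guarantee at least $c$ for φ therefore has guarantee at least $c^2$ for $p^\gamma$.

Such a rule exists on every $X$, and Proposition 1 gives $c^2\le m^{-|1-\gamma|}$ for all $m$. Hence $\gamma=1$, and (5) says that $c\le\kappa(\varphi)$. ∎

It remains to evaluate the most obvious rule. The construction below is a pump in the spirit of Green (1987). The link between the shape of φ and the attitude towards mixtures is known (Wakker 1994; Wakker and Yang 2019), and we reprove the part that we need.

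**Proposition 2** *Let φ be continuous and strictly increasing. The infimum over $X$ of the guarantee of rolling back RDU equals $\kappa(\varphi)$ if φ is concave, and $0$ otherwise.*

**Proof.** If φ is concave, then RDU is concave on $\mathcal L$. By induction from the leaves, the RDU of the rolled back lottery is at least the optimal EU of the subtree. Since $\inf\varphi(p)/p=1$, the guarantee is at least $\kappa(\varphi)$. Theorem 2 gives equality for the infimum.

Suppose that φ is not concave. For $p<q$ put
$$\Gamma(p,q)=\frac{\varphi\big(\frac{p+q}2\big)-\frac12\big(\varphi(p)+\varphi(q)\big)}{\varphi(q)-\varphi(p)} .$$
By continuity, there are $0<p<q$ with $\Gamma(p,q)=-\eta$, where $0<\eta<1/2$.

There are also $0\le p'<q'\le p$ with $\Gamma(p',q')<\eta$. Otherwise, on every uniform grid of $[0,p]$, each increment of φ would be at most $r=(1-2\eta)/(1+2\eta)$ times the preceding one. This would give $\varphi(p)\le\varphi(p/n)/(1-r)$ for all $n$, which is impossible.

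Put $a=1/(\varphi(q)-\varphi(p))$ and $b=1/(\varphi(q')-\varphi(p'))$. On the utilities $\{0,a,a+b\}$, the decumulative vectors $Y=(q,p')$ and $Z=(p,q')$ have the same RDU. The RDU of their average differs from this value by $\Gamma(p,q)+\Gamma(p',q')<0$.

Rescale the utilities so that $RDU(Y)=RDU(Z)=1$, and let $\mu\in(0,1)$ be the RDU of the average. Fix $\sigma\in(\mu,1)$. Write $Y^n$ and $Z^n$ for these lotteries with all utilities multiplied by $\sigma^n$.

Let $T_0$ be a leaf of utility $\mu$. The tree $T_n$ starts with a fair coin. On heads the agent chooses between $T_{n-1}$ and $Y^n$, and on tails between $T_{n-1}$ and $Z^n$.

By induction, the rolled back value of $T_{n-1}$ is $\mu\sigma^{n-1}<\sigma^n$. The rule therefore takes $Y^n$ and $Z^n$, and the rolled back value of $T_n$ is $\mu\sigma^n$. Declining every offer yields $\mu$ for sure, so the ratio to the optimum is at most $\sigma^n$. ∎

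**Example 3** In Example 1, $\varphi(p)/p=2-3p+2p^2$ has supremum 2 and minimum 7/8, so $\kappa(\varphi)=7/16$. The function φ is strictly increasing and not concave. This establishes the three claims made in the introduction.

If instead φ has infinite slope at 0, as the usual fitted inverse S-shaped functions do, then $\kappa(\varphi)=0$. In that case no positive guarantee holds uniformly in $X$, whatever local rules are used.

## Memory and Depth

We finally show that Corollary 1 needs both its restriction on memory and its trees of unbounded depth. Take $m=2$, $\varphi(p)=p^\gamma$ with $\gamma<1$, and $X=X_\theta$ with $\theta$ large. By Proposition 1, the best guarantee of a local rule is arbitrarily close to $2^{\gamma-1}$.

For a given tree, let $E_j$ be the largest value of $H_j$ among available lotteries. The vector $E=(E_1,E_2)$ is the dominating lottery of Jeantet and Spanjaard. Its coordinate $E_j$ is attained by the rule $\rho^j$ that rolls back the probability of receiving at least $x_j$.

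**One remembered coin toss.** Toss a fair coin at the root, and follow $\rho^1$ or $\rho^2$ throughout. The resulting lottery dominates $E/2$, so its RDU is at least $2^{-\gamma}$ times the optimum. For $\gamma<1/2$ and large $\theta$, this beats every local rule.

**Bounded depth.** Toss a fresh coin between $\rho^1$ and $\rho^2$ at each decision node. This rule is local. If every path contains at most $d$ decision nodes, induction shows that its lottery dominates $2^{-d}E$. It then obtains at least $2^{-d\gamma}$ times the optimum.

On the other hand, the bound $1/RDU(M)$ from Proposition 1 applies to every $\rho_v$ already on trees with one decision. To see this, choose $j$ with $EU_v(Q^j)\ge EU_v(M)$, offer $(1-\varepsilon)M$ against $(1-\varepsilon)Q^j+\varepsilon\mathbf 1$, and let $\varepsilon\to0$. Thus, for $\gamma<1/(d+1)$ and large $\theta$, a local rule strictly beats every EU rule on trees with at most $d$ decisions per path.

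## Conclusion

On a finite ordered set of consequences, rolling back expected utility is worst-case optimal among all local rules, for every continuous loss compatible with stochastic dominance. Searching the remaining subtree, updating the weighting function from the probability of the path, and randomizing at each node do not improve the worst case. For RDU with nonnegative utilities, the best guarantee that holds over all finite sets of consequences is $\kappa(\varphi)$. It is attained by the EU strategy with which Jeantet and Spanjaard initialize their search.

These are worst-case results, and they leave room for other local rules on particular trees. Two questions remain open. The first is how large the trees of Corollary 2 must be, since our proof gives no explicit bound. The second is how hard it is to compute an index that minimizes $\Lambda_\ell$ for a given set of consequences.
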